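\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Volume Regularity of Swing Option Values:\\ Sharp Bounds and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bender and Dokuchaev proved that the value of a swing option is $C^1$ in the volume if the cashflow is left-continuous in expectation. We ask how much can be gained from a smoother cashflow. If the cashflow is a martingale plus a continuous process with integrable supremum, the marginal value inherits the expected modulus of continuity of that process. If the process has an integrable drift, a sharp P\'olya--Szeg\H{o} inequality holds. In particular, a bounded drift gives a $C^{1,1}$ value.

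In general filtrations, smoothness of the paths gives nothing more. As the filtration varies, the initial value of one fixed cashflow with two $C^\infty$ paths runs through every concave function on $[0,1]$ with $1$-Lipschitz derivative, up to an affine term. In the Brownian filtration the same two paths can give a second derivative which violates any prescribed $L^1$ modulus of continuity. Finally, every concave $C^{1,1}$ function on a compact interval of interior volumes is, up to an affine term, the initial value in a model where all martingales are continuous and the cashflow has a $C^\infty$ drift.
\\[0.2cm] \emph{Keywords:} Backward SPDE, marginal value, rearrangement, swing options, time change.
\\[0.2cm] \emph{AMS classification:} 60H15; 49N60; 91G20.
\end{abstract}

\section{Introduction}

The holder of a swing option collects a cashflow $X$ at a rate of her choice. The rate is at most $L$ and the total volume is at most one. We use the non-Markovian formulation of \citet{BD1,BD2} and keep their \emph{standing assumptions}: the filtered space $(\Omega,\F,\mathbb F,P)$ satisfies the usual conditions, and $X$ is nonnegative, right-continuous and adapted on $[0,T]$, with $E[\sup_tX(t)^p]<\infty$ for some $p>1$. If the volume $y\le1$ has been used before time $t$, the value of the option is
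\[
J(t,y)=\esssup_u E\Big[\int_t^Tu(s)X(s)\,ds\,\Big|\,\F_t\Big],
\]
where $u$ runs through the progressively measurable $[0,L]$-valued processes with $\int_t^Tu(s)ds\le1-y$. The problem is nontrivial for $y\in\Delta_t:=(1-L(T-t),1)$.

\citet{BD1} showed that $J$ solves a first-order backward SPDE. In \citet{BD2}, cited as [BD] below, they proved that $J(t,\cdot)$ is almost surely $C^1$ on $\Delta_t$ if $X$ is left-continuous in expectation, so that the equation holds classically. Their theorem gives no modulus of continuity for the marginal value $-\partial_yJ$. For diffusion models, \citet{BCV} prove that the value is concave and Lipschitz in the volume, and hence twice differentiable almost everywhere. In discrete time it is piecewise affine \citep{BBP}.

We study how far the conclusion of [BD] can be improved when the cashflow is more regular and the filtration remains arbitrary. The first result gains up to one derivative.

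\begin{thm}\label{thm:upper}
Under the standing assumptions, let $X=N+A$, where $N$ is a martingale and $A$ is continuous and adapted with $E[\sup_s|A(s)|]<\infty$. Fix $t<T$.

(i) Almost surely, $J(t,\cdot)$ is $C^1$ on $\Delta_t$. For $\delta>0$ put
\[
\osc(\delta)=\sup\{|A(s)-A(s')|;\ s,s'\in[t,T],\ |s-s'|\le\delta\}.
\]
Then, almost surely, for all $y,y'\in\Delta_t$ with $|y-y'|\le L\delta$,
\begin{equation}\label{eq:mod}
|\partial_yJ(t,y)-\partial_yJ(t,y')|\le E[\osc(\delta)|\F_t].
\end{equation}

(ii) Suppose also that $dA(s)=\mu(s)ds$ with $E\int_0^T|\mu(s)|ds<\infty$. Then $\partial_yJ(t,\cdot)$ is almost surely absolutely continuous on $\Delta_t$. For every convex $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ we have, almost surely,
\begin{align}
\int_{\Delta_t}\Phi\big(L|\partial_y^2J(t,y)|\big)\,dy&\le L\,E\Big[\int_t^T\Phi(|\mu(s)|)\,ds\,\Big|\,\F_t\Big],\label{eq:PS}\\
L\,\|\partial_y^2J(t,\cdot)\|_{L^\infty(\Delta_t)}&\le E\big[\|\mu\|_{L^\infty(t,T)}\,\big|\,\F_t\big].\label{eq:Lip}
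\end{align}
\end{thm}

For deterministic $X$ the marginal value is the decreasing rearrangement of $X$, and these are classical rearrangement inequalities; see \citet{Du} and \citet{Kaw}. If $X=A$ is deterministic and nonincreasing, then $-\partial_yJ(t,1-Lv)=X(t+v)$. Hence none of the constants can be improved.

For deterministic functions the theory goes further: \citet{Ci} proved a second-order inequality, which controls the total variation of the derivative of the rearrangement. One might therefore expect a smooth cashflow to give some regularity of $\partial_y^2J$. Our main results show that it need not give any.

Let $\kappa:[0,4]\to[0,1]$ be a $C^\infty$ function equal to $0$ on $[0,2]$ and to $1$ on $[3,4]$. For an event $B$ put
\[
X^B(t)=55-e^t\big(1-\kappa(t)\one_B\big),\qquad 0\le t\le4.
\]
This process has just two possible paths, both positive and $C^\infty$. Denote by $\mathcal C$ the set of concave $C^1$ functions $F$ on $[0,1]$ such that $F(0)=F'(0)=0$ and $F'$ is $1$-Lipschitz.

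\begin{thm}\label{thm:two}
Let $L=1$ and $T=4$.

(i) Let $\Omega=(0,1)$ with Lebesgue measure and $B=[2e^{-2},1)$. For every $F\in\mathcal C$ there is a filtration in which $X^B$ satisfies the standing assumptions and
\[
J(0,1-v)=54v+F(v),\qquad0\le v\le1.
\]

(ii) Let $\mathbb F$ be the augmented filtration of a Brownian motion, and let $\beta:(0,1)\to(0,\infty)$ satisfy $\beta(0+)=0$. Equip $\F_2$, modulo null sets, with the complete metric $P(B\triangle B')$. For all $B$ in a residual subset of $\F_2$, the value $g(v)=J(0,1-v)$ of $X^B$ satisfies
\begin{equation}\label{eq:rough}
\limsup_{\delta\downarrow0}\frac1{\beta(\delta)}\int_I|g''(v+\delta)-g''(v)|\,dv=\infty
\end{equation}
for every compact interval $I\subset(0,1)$ of positive length.
\end{thm}

In (i) the probability space and the cashflow are fixed, and $\partial_y^2J(0,\cdot)$ can be any measurable function from $[0,1]$ to $[-1,0]$. The irregularity comes from the way in which information arrives. Indeed, if $B$ is known from the start, the value is the analytic function $55v-\one_{B^c}(e^v-1)$. In (ii), the choice $\beta(\delta)=1/|\log\delta|$ gives a second derivative which on no interval is H\"older continuous, of bounded variation, or in a Sobolev space of positive order.

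The filtrations in (i) reveal $B$ by a jump. The last theorem shows that the value can also be prescribed exactly when information arrives continuously.

\begin{thm}\label{thm:cont}
Let $L,T>0$ and $p>1$. Let $I\subset\Delta_0$ be a compact interval and $F:I\to\mathbb R$ a concave function with Lipschitz derivative. There are a filtered space, with trivial $\F_0$ and on which every martingale has a continuous version, and a cashflow $X=N+A$ satisfying the standing assumptions, such that:
\begin{enumerate}
\item[a)] $N$ is a martingale and $A$ is adapted with $C^\infty$ paths;
\item[b)] $E[\sup_t|A^{(k)}(t)|^p]<\infty$ for every $k\ge0$;
\item[c)] $J(0,\cdot)-F$ is affine on $I$.
\end{enumerate}
\end{thm}

The martingale $N$ serves only to make the cashflow nonnegative. For contracts with a fixed total volume it can be dropped, see Theorem \ref{thm:signed}. The filtration is a time change of the Brownian one. We do not know whether exact prescription is possible in the Brownian filtration itself, and the examples do not exclude higher regularity in Markov models with smooth coefficients.

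Section 2 collects the known results that we need and discretizes the problem. Theorem \ref{thm:upper} is proved in Section 3, Theorem \ref{thm:two} in Section 4, and Theorem \ref{thm:cont} in Section 5.

\section{Recap of [BD] and discretization}

The following facts are contained in Propositions 2.1 and 2.3 and Corollary 2.4 of [BD]. We always use the version of $J$ given by (i).

\begin{prop}\label{prop:BD}
Under the standing assumptions:

(i) $J$ has a version which, outside one null set, is right-continuous in $t$, and concave and Lipschitz in $y$.

(ii) For $y$ in the closure of $\Delta_t$, some optimal control uses exactly the volume $1-y$.

(iii) If $X$ is an RCLL supermartingale, it is optimal to exercise at rate $L$ from time $t$ until the volume or the time runs out.
\end{prop}

It is convenient to fix the total volume and to allow both signs. For a right-continuous adapted process $X$ with integrable supremum norm and $0\le v\le T-t$, put
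\[
V^X(t,v)=\esssup\Big\{E\Big[\int_t^TuX\,ds\,\Big|\,\F_t\Big];\ u\text{ progressive},\ 0\le u\le1,\ \int_t^Tu\,ds=v\Big\}.
\]
Under the standing assumptions, Proposition \ref{prop:BD}(ii) gives
\begin{equation}\label{eq:JV}
J(t,1-Lv)=L\,V^X(t,v).
\end{equation}
If $N$ is a martingale and $u$ has volume $v$, then $E[\int_t^TuN\,ds|\F_t]=E[vN(T)|\F_t]=vN(t)$. Hence
\begin{equation}\label{eq:mart}
V^{N+A}(t,v)=vN(t)+V^A(t,v).
\end{equation}

For the rest of this section, $A$ is continuous and adapted with $E[\sup|A|]<\infty$. Fix $t<T$ and $n\ge1$, and write $h=(T-t)/n$, $t_k=t+kh$ and $E_k=E[\,\cdot\,|\F_{t_k}]$. Let $V_n^A(t,v)$ be the essential supremum of $hE_0\sum_{k=0}^{n-1}u_kA(t_k)$ over $\F_{t_k}$-measurable $u_k\in[0,1]$ with $h\sum u_k=v$.

We define lists $m_k(1)\ge\dots\ge m_k(n-k)$ backwards in $k$. Start from $m_{n-1}(1)=A(t_{n-1})$. Given $m_{k+1}$, put $c_k(j)=E_km_{k+1}(j)$, and obtain $m_k$ by inserting $A(t_k)$ into the ordered list $c_k$. This is the recursion of sequential stochastic assignment \citep{DLR,Ken}. The next lemma is known.

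\begin{lem}\label{lem:rec}
$V_n^A(t,\cdot)$ is the continuous function which vanishes at $0$ and has slope $m_0(j)$ on $((j-1)h,jh)$ for $1\le j\le n$.
\end{lem}
\begin{proof}
By dynamic programming \citep[Theorem 1]{BBP}, the value at $t_k$ is the sup-convolution of the function $r\mapsto rA(t_k)$ on $[0,h]$ with the conditional expectation of the value at $t_{k+1}$. The sup-convolution of two concave piecewise affine functions arranges their pieces in order of decreasing slope. Backward induction gives the claim.
\end{proof}

\begin{lem}\label{lem:approx}
For each $v$ we have $V_n^A(t,v)\to V^A(t,v)$ almost surely. If the total variation $\Gamma$ of $A$ on $[t,T]$ is integrable, then
\[
|V_n^A(t,v)-V^A(t,v)|\le3h\,E[\Gamma|\F_t].
\]
\end{lem}
\begin{proof}
Suppose first that $\Gamma$ is integrable. A discrete control defines a piecewise constant control in continuous time, and the two rewards differ by at most $h\Gamma$.

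Conversely, let $u$ be a control of volume $v$, and put $U(s)=\int_t^su(r)dr$ and $U(t_{-1})=0$. Let $\tilde U$ interpolate the values
\[
\tilde U(t_k)=\max\{U(t_{k-1}),\,v-(T-t_k)\},\qquad0\le k\le n,
\]
linearly. Then $\tilde U(t)=0$ and $\tilde U(T)=v$. The slope of $\tilde U$ on $(t_k,t_{k+1})$ is $\F_{t_k}$-measurable and lies in $[0,1]$, so these slopes form a discrete control. Since $U(s)\ge v-(T-s)$, we have $U(t_{k-1})\le\tilde U\le U(t_{k+1})$ on $[t_k,t_{k+1}]$. Thus $|U-\tilde U|\le2h$, and integration by parts gives $|\int A\,d(U-\tilde U)|\le2h\Gamma$. This proves the estimate.

In general, apply the estimate to $A_l(s)=l\int_{s-1/l}^sA(r\vee0)dr$. Replacing $A$ by $A_l$ changes each of the two values by at most $T\,E[\sup|A-A_l|\,|\F_t]$, which tends to zero almost surely as $l\to\infty$.
\end{proof}

\section{Regularity of the marginal value}

In this section we prove Theorem \ref{thm:upper}. Two lemmas establish its discrete counterparts, in the notation of Section 2.

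\begin{lem}\label{lem:mod}
If $i,j\ge1$, $ih\le\delta$ and $j+i\le n-k$, then $m_k(j)-m_k(j+i)\le E_k\osc(\delta)$.
\end{lem}
\begin{proof}
We have $m_k(1)\ge A(t_k)$, and $m_k(i)\ge\min\{A(t_k),c_k(i-1)\}$ for $i\ge2$. By induction,
\begin{equation}\label{eq:min}
m_k(i)\ge E_k\min\{A(t_k),\dots,A(t_{k+i-1})\}.
\end{equation}
We prove the lemma by backward induction, the case $k=n-1$ being void. The bound for $m_{k+1}$ implies the asserted bound with $c_k$ in place of $m_k$. Let $l$ be the position at which $A(t_k)$ is inserted.

If $l\notin\{j,j+i\}$, both terms are entries of $c_k$ whose indices differ by at most $i$. If $l=j>1$, the difference is at most $c_k(l-1)-c_k(l-1+i)$. If $l=j+i<n-k$, it is at most $c_k(l-i)-c_k(l)$. If $l=j=1$, it equals $A(t_k)-c_k(i)$, and \eqref{eq:min} gives
\[
A(t_k)-c_k(i)\le E_k\big[A(t_k)-\min\{A(t_{k+1}),\dots,A(t_{k+i})\}\big]\le E_k\osc(\delta).
\]
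The remaining case $l=j+i=n-k$ is symmetric, because replacing $A$ by $-A$ reverses the lists and changes their signs.
\end{proof}

\begin{lem}\label{lem:energy}
Let $\mu$ and $\Phi$ be as in Theorem \ref{thm:upper}(ii). For an ordered list $m$ put
\[
\mathcal E(m)=h\sum_j\Phi\Big(\frac{m(j)-m(j+1)}h\Big).
\]
Then $\mathcal E(m_0)\le E_0\int_t^T\Phi(|\mu(s)|)ds$.
\end{lem}
\begin{proof}
The function $\Phi$ is nondecreasing and superadditive. If $A(t_k)$ lies between the smallest and the largest entry of $c_k$, its insertion splits a gap or adds a gap of length zero, and does not increase $\mathcal E$. Otherwise it adds one gap, whose length is the distance of $A(t_k)$ from the interval spanned by $c_k$.

Now $A(t_{k+1})$ is an entry of $m_{k+1}$, so this interval contains $E_kA(t_{k+1})$. The new gap is therefore at most $|E_kA(t_{k+1})-A(t_k)|\le E_k\int_{t_k}^{t_{k+1}}|\mu|ds$. Jensen's inequality yields
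\[
\mathcal E(m_k)\le E_k\Big[\mathcal E(m_{k+1})+\int_{t_k}^{t_{k+1}}\Phi(|\mu(s)|)ds\Big].
\]
Since $\mathcal E(m_{n-1})=0$, the claim follows by iteration.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eq:JV} and \eqref{eq:mart}, it suffices to study the concave function $g(v)=V^A(t,v)=J(t,1-Lv)/L-vN(t)$ on $(0,T-t)$. By Lemma \ref{lem:approx}, almost surely $V_n^A(t,v)\to g(v)$ for all rational $v$. By concavity the convergence is locally uniform, and the slopes converge at every point where $g$ is differentiable.

(i) If $v<v'$ are two such points and $v'-v<\delta$, Lemma \ref{lem:mod} gives
\[
0\le g'(v)-g'(v')\le E[\osc(\delta)|\F_t].
\]
The right-hand side tends to zero almost surely as $\delta\downarrow0$ along a sequence. Hence $g$ has no kink and is $C^1$. By continuity the bound holds whenever $0\le v'-v\le\delta$. This is \eqref{eq:mod}.

(ii) Let $f_n$ interpolate the values $m_0(j)$ at the points $(j-\frac12)h$ linearly, and be constant before the first and after the last of these points. Then $f_n\to g'$ pointwise, and by Lemma \ref{lem:energy}
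\begin{equation}\label{eq:fn}
\int_0^{T-t}\Phi(|f_n'|)dv=\mathcal E(m_0)\le E\Big[\int_t^T\Phi(|\mu|)ds\,\Big|\,\F_t\Big].
\end{equation}
By the theorem of de la Vall\'ee Poussin, there is a superlinear $\Phi$ for which the right-hand side is almost surely finite. For almost every $\omega$, the sequence $(f_n')$ is therefore uniformly integrable and has a weakly convergent subsequence in $L^1(0,T-t)$. Thus $g'$ is absolutely continuous and the weak limit is $g''$.

For any $\Phi$ as in the theorem, weak lower semicontinuity now gives \eqref{eq:fn} as an inequality for $g''$. Since $g''(v)=L\,\partial_y^2J(t,1-Lv)$, this is \eqref{eq:PS}. Finally, \eqref{eq:Lip} follows from (i) and $\osc(\delta)\le\delta\|\mu\|_{L^\infty(t,T)}$.
\end{proof}

\section{A cashflow with two smooth paths}

This section contains the proof of Theorem \ref{thm:two}. Throughout, $L=1$, $T=4$, and we write $V^B$ for $V^{X^B}$. For part (i) we announce the event $B$ at a random time, whose law encodes $F$.

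\begin{proof}[Proof of Theorem \ref{thm:two}(i)]
Put $\phi=1-F'$ on $[0,1]$. Extend $\phi$ affinely to $[1,2]$ with $\phi(2)=2$, and put $\phi(t)=2e^{t-2}$ on $[2,4]$. Then $\phi$ is nondecreasing, and $\phi'\le1\le\phi$ almost everywhere on $[0,2]$. Hence $G(t)=e^{-t}\phi(t)$ is continuous and nonincreasing, with $G(0)=1$ and $G=2e^{-2}$ on $[2,4]$. Define
\[
\tau(\omega)=\inf\{t\in[0,4];\ G(t)\le\omega\},\qquad\inf\emptyset=\infty.
\]
Then $P(\tau>t)=G(t)$ and $B=\{\tau\le2\}=\{\tau<\infty\}$. Let $\mathbb F$ be the usual augmentation of the filtration generated by $\one_{\{\tau\le t\}}$. The process $X^B$ is adapted, and $\{\tau>t\}$ is an atom of $\F_t$.

Consider $Z(t)=55-e^t\one_{\{\tau>t\}}$. For $s\ge t$,
\[
E[Z(s)|\F_t]=55-\one_{\{\tau>t\}}\,\phi(s)/G(t),
\]
so $Z$ is a positive supermartingale. Before $\tau$ we have $X^B=Z$, and from $\tau$ on we have $X^B\le55=Z$. Proposition \ref{prop:BD}(iii) gives, for $v\le1$,
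\[
V^B(0,v)\le V^Z(0,v)=E\int_0^vZ(s)ds=\int_0^v(55-\phi(s))ds=54v+F(v).
\]
To attain this bound, exercise at full rate until $v\wedge\tau$. If $\tau<v$, use the remaining volume during $[3,4]$, where then $X^B=55$. The reward of this control is $\int_0^vZ(s)ds$.
\end{proof}

For part (ii), we show that a small change of $B$ can mix any of these values into $V^B$.

\begin{lem}\label{lem:mix}
Let $\mathbb F$ be the augmented filtration of a Brownian motion $W$. Let $B\in\F_2$, $F\in\mathcal C$ and $0<\epsilon<1$. There are events $B_n'\in\F_2$ with $P(B\triangle B_n')\le\epsilon$ such that, uniformly in $v\in[0,1]$,
\[
V^{B_n'}(0,v)\to(1-\epsilon)V^B(0,v)+\epsilon\,(54v+F(v)).
\]
\end{lem}
\begin{proof}
Let $n$ be even and $h=4/n$. In the model of part (i), $\xi_k=\one_{\{\tau\le kh\}}$ is a Markov chain, and the cashflow at time $kh$ is $55-e^{kh}(1-\kappa(kh)\xi_k)$. Construct a chain with the same law in the Brownian filtration, using the increment $W(kh)-W(kh-h/2)$ for the $k$th step. Let $B_n\in\F_2$ be the event that it is in state $1$ after $n/2$ steps.

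At the grid times, $X^{B_n}$ is the same function of the new chain. Each chain is Markov with respect to the whole filtration of its model, so Lemma \ref{lem:rec} gives the same discrete value in both models. By the estimate in Lemma \ref{lem:approx},
\begin{equation}\label{eq:Bn}
V^{B_n}(0,v)\to54v+F(v).
\end{equation}

Put $s=h/2$, choose $D_n\in\F_s$ with $P(D_n)=\epsilon$, and let $B_n'=(B_n\cap D_n)\cup(B\setminus D_n)$. Then
\begin{equation}\label{eq:split}
V^{B_n'}(s,v)=\one_{D_n}V^{B_n}(s,v)+\one_{D_n^c}V^B(s,v).
\end{equation}
The process $X^{B_n}$ depends only on the increments of $W$ after time $s$. Lemmas \ref{lem:rec} and \ref{lem:approx}, with initial time $s$, show that $V^{B_n}(s,v)$ is deterministic. Also, $V^B(s,v)\to V^B(0,v)$ almost surely and boundedly, by Proposition \ref{prop:BD}(i). Finally, for every $B''\in\F_2$,
\[
0\le V^{B''}(0,v)-E[V^{B''}(s,v)]\le55s,
\]
by \eqref{eq:JV} and because not exercising before time $s$ costs at most $55s$.

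Taking expectations in \eqref{eq:split} and using \eqref{eq:Bn} proves pointwise convergence. It is uniform because all the functions are $55$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}(ii)]
Let $K$ bound the derivatives of the two paths. By \eqref{eq:Lip}, $|\partial_v^2V^B(0,\cdot)|\le K$ for all $B$. Fix a compact interval $I\subset(0,1)$ with distinct rational endpoints and an integer $k>1/(1-\max I)$. Write
\[
\|g\|_\delta=\int_I|g''(v+\delta)-g''(v)|dv.
\]
Let $\mathcal K$ consist of the functions $g\in C^{1,1}[0,1]$ with $|g''|\le K$ and $\|g\|_\delta\le k\beta(\delta)$ for all $\delta\le1/k$. Uniform convergence of functions in $\mathcal K$ implies weak-$*$ convergence of their second derivatives, so $\mathcal K$ is closed in $C[0,1]$. Since
\[
|V^B(0,v)-V^{B'}(0,v)|\le55P(B\triangle B'),\qquad v\le1,
\]
the set $\mathcal B_{I,k}=\{B;\ V^B(0,\cdot)\in\mathcal K\}$ is closed too.

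Suppose that $\mathcal B_{I,k}$ contains a closed ball of radius $\epsilon\in(0,1)$. By Lemma \ref{lem:mix} and the triangle inequality,
\[
\epsilon\|F\|_\delta\le2k\beta(\delta)\qquad\text{for all }F\in\mathcal C,\ \delta\le1/k.
\]
Given $\delta$, take $F\in\mathcal C$ with $F''(v)=-\frac12(1+\sin(\pi v/\delta))$. Then $\|F\|_\delta=\int_I|\sin(\pi v/\delta)|dv$, which tends to $2|I|/\pi$ as $\delta\downarrow0$. This contradicts $\beta(0+)=0$.

The countably many sets $\mathcal B_{I,k}$ are therefore nowhere dense. Outside their union, \eqref{eq:rough} holds for all intervals with rational endpoints, and hence for all intervals.
\end{proof}

\section{Continuous filtrations}

We derive Theorem \ref{thm:cont} from the following statement on contracts with a fixed total volume.

\begin{thm}\label{thm:signed}
Let $p>1$ and $0<v_0<v_1<T$, and let $f:[v_0,v_1]\to\mathbb R$ be nonincreasing and Lipschitz. There are a filtered space as in Theorem \ref{thm:cont} and an adapted real-valued process $A$ with $C^\infty$ paths such that $E[\sup_t|A^{(k)}(t)|^p]<\infty$ for all $k\ge0$ and
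\[
\partial_vV^A(0,v)=f(v),\qquad v_0<v<v_1.
\]
\end{thm}

If $f$ is constant, take $A=f$. So we assume $f(v_0)>f(v_1)$.

The proof uses the martingale duality of [BD], Section 5. For each volume $v$ we construct a martingale $M^v$ with $M^v(0)=f(v)$, and a control of volume $v$ which exercises when $A>M^v$ and waits when $A<M^v$. The martingales are first built on an auxiliary time scale. We then insert extra time at the moments when $A=M^v$, so that every control has the correct volume. Time is inserted only while $A$ is constant, and so the paths remain smooth.

The martingales come from the flow studied by \citet{BB} and \citet{HW}. The clock is an integral of local times, as in the construction of diffusions from speed measures in \citet{IM}.

Let $W$ be a Brownian motion with augmented filtration $(\mathcal G_s)_{s\ge0}$. The equation
\[
Y(s,x)=x+W(s)-\frac12\int_0^s\sgn Y(r,x)\,dr
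\]
has a unique strong solution for each $x$, since its drift is bounded and measurable \citep{Zv}. Let $\Lambda(s,x)$ be the local time of $Y(\cdot,x)$ at zero, and put
\[
\psi(x)=\sgn(x)(e^{|x|}-1),\qquad\rho=\inf\{s;\ |Y(s,0)|=1\}.
\]
The following properties of the flow are known or elementary. We include the short proof.

\begin{lem}\label{lem:flow}
(i) For fixed $x'\le x$, almost surely, $Y(\cdot,x)$ spends zero time at $0$ and, for all $s$,
\begin{equation}\label{eq:gap}
0\le Y(s,x)-Y(s,x')=x-x'-\int_0^s\one_{\{Y(r,x')<0<Y(r,x)\}}dr.
\end{equation}

(ii) $Y$ and $\Lambda$ have jointly continuous versions, and $Y$ is nondecreasing and $1$-Lipschitz in $x$.

(iii) $\rho<\infty$ almost surely, and $\psi(Y(\cdot\wedge\rho,x))$ is a martingale bounded by $e^2$ for $|x|\le1$.

(iv) $q(\epsilon):=P(\min_{|x|\le\epsilon}\Lambda(\rho,x)<\epsilon)\to0$ as $\epsilon\downarrow0$.
\end{lem}
\begin{proof}
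By Girsanov's theorem, the law of $Y(\cdot,x)$ on a bounded interval is equivalent to that of a Brownian motion started at $x$. So its zero set is Lebesgue null. The drift is nonincreasing, so the distance between two solutions is nonincreasing in time and they cannot cross. Subtracting the equations gives \eqref{eq:gap}. The version of $Y$ is obtained by extension from rational $x$. By Tanaka's formula,
\[
\Lambda(s,x)=|Y(s,x)|-|x|+\frac s2-\int_0^s\sgn Y(r,x)\,dW(r).
\]
By \eqref{eq:gap}, the stochastic integrals for $x$ and $x'$ differ by a martingale with quadratic variation at most $4|x-x'|$. The fourth moment of its supremum is $O(|x-x'|^2)$, and Kolmogorov's criterion gives (ii).

An increment of $W$ larger than $3$ over a unit interval forces $Y(\cdot,0)$ out of $(-1,1)$, so $\rho<\infty$. The derivative $\psi'$ is locally Lipschitz, and $\psi''=\sgn\cdot\psi'$ off zero. Hence $\psi(Y(\cdot,x))$ is a local martingale by the It\^o--Tanaka formula. Since $|Y(s,x)|\le2$ for $s\le\rho$ and $|x|\le1$, (iii) follows.

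Finally, $\Lambda(\rho,0)>0$ almost surely by the equivalence with Brownian motion, and (iv) follows from (ii).
\end{proof}

\subsection*{The martingales}

Choose $\epsilon\in(0,1)$ so small that $q(\epsilon)<e^{-p}$ and that $S_1:=(f(v_0)-f(v_1))/\psi(\epsilon)$ exceeds the Lipschitz constant of $f$. Put $a_1=f(v_1)$ and define $x_1$ by
\[
f(v)=a_1+S_1\psi(x_1(v)).
\]
Since $\psi'\ge1$, the function $x_1$ is $1$-Lipschitz. It decreases from $\epsilon$ to $0$. In particular,
\[
\alpha(dv)=(1+x_1'(v))\,dv
\]
is a nonnegative measure on $[v_0,v_1]$. Fix a nondecreasing function $\chi\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$.

We construct processes $\hat A$ and $\hat M^v$ in rounds. Round $n$ starts at a stopping time $\sigma_n$, where $\sigma_1=0$. Its data are $\mathcal G_{\sigma_n}$-measurable. They consist of numbers $a_n$ and $S_n>0$ and a continuous nonincreasing function $x_n$ on $[v_0,v_1]$ with
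\begin{equation}\label{eq:inv}
x_n(v_1)\le0\le x_n(v_0),\qquad x_n(v_0)-x_n(v_1)\le\epsilon.
\end{equation}
Let $Y_n,\Lambda_n,\rho_n$ be the objects of Lemma \ref{lem:flow} for the Brownian motion $W(\sigma_n+\cdot)-W(\sigma_n)$. They are independent of $\mathcal G_{\sigma_n}$, so the lemma also applies to the random initial points $x_n(v)$.

The round begins with a \emph{diffusion phase}:
\[
\hat A(\sigma_n+s)=a_n,\qquad\hat M^v(\sigma_n+s)=a_n+S_n\psi\big(Y_n(s,x_n(v))\big),\qquad0\le s\le\rho_n.
\]
The range of $v\mapsto Y_n(\rho_n,x_n(v))$ is an interval of length at most $\epsilon$ which contains $1$ or $-1$. Let $b_n$ be its endpoint nearest to zero, so that $0<|b_n|\le1$. Set
\[
a_{n+1}=a_n+S_n\psi(b_n),\qquad S_{n+1}=e^{|b_n|}S_n,\qquad x_{n+1}(v)=Y_n(\rho_n,x_n(v))-b_n.
\]
Then $x_{n+1}$ satisfies \eqref{eq:inv}. Whenever $b$ lies between $0$ and $x$, we have $\psi(x)=\psi(b)+e^{|b|}\psi(x-b)$. Therefore
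\begin{equation}\label{eq:match}
\hat M^v(\sigma_n+\rho_n)=a_{n+1}+S_{n+1}\psi(x_{n+1}(v)).
\end{equation}

A \emph{transition phase} follows and lasts until $\sigma_{n+1}=\sigma_n+\rho_n+1$. During it all $\hat M^v$ are constant, and
\[
\hat A(\sigma_n+\rho_n+s)=a_n+(a_{n+1}-a_n)\chi(s),\qquad0\le s\le1.
\]
Throughout this phase, $\hat A\le\hat M^v$ for all $v$ if $b_n>0$, and $\hat A\ge\hat M^v$ for all $v$ if $b_n<0$.

The last round is
\[
\nu=\min\{n;\ \min_{|x|\le\epsilon}\Lambda_n(\rho_n,x)\ge\epsilon\}.
\]
Put $\zeta=\sigma_{\nu+1}$ and keep $\hat M^v$ constant after $\zeta$. By the strong Markov property $P(\nu>n)=q(\epsilon)^n$, so
\begin{equation}\label{eq:moment}
E[\nu^je^{p\nu}]<\infty\qquad\text{for every }j.
\end{equation}
Both $S_n$ and $|a_n|$ are at most a deterministic constant times $e^n$. By \eqref{eq:match} and Lemma \ref{lem:flow}(iii), $\hat M^v$ is a continuous local martingale. It is dominated by a constant times $e^\nu$, and so it is a uniformly integrable martingale. Moreover, $\hat M^v(0)=f(v)$ and $\hat M^v$ is nonincreasing in $v$.

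\subsection*{The clock}

For $s\le\zeta$ put
\[
\theta^v(s)=1\wedge\frac1\epsilon\sum_{n\le\nu}\Lambda_n\big((s-\sigma_n)_+\wedge\rho_n,\,x_n(v)\big).
\]
This process is adapted, jointly continuous in $(s,v)$, and nondecreasing in $s$. By \eqref{eq:inv} and the choice of $\nu$,
\begin{equation}\label{eq:theta}
\theta^v(0)=0,\qquad\theta^v(\zeta)=1\qquad\text{for all }v.
\end{equation}
For each $v$, almost surely, the measure $d\theta^v$ is carried by $\{\hat M^v=\hat A\}$.

Let $c=\frac14\min\{v_0,T-v_1\}$ and define a positive rate $\eta$ on $[0,\zeta]$ as follows. In a diffusion phase, $\eta(s)=1$ if $\hat M^{v_1}(s)<\hat A(s)<\hat M^{v_0}(s)$, and $\eta(s)=ce^{-s}$ otherwise. In the $n$th transition phase, $\eta=cn^{-2}$. Let $H^v$ consist of the times in diffusion phases at which $\hat M^v<\hat A$, together with the transition phases for which $b_n<0$. For $s\le\zeta$ define
\begin{align*}
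C(s)&=\int_0^s\eta(r)\,dr+\int_{v_0}^{v_1}\theta^w(s)\,\alpha(dw),\\
\hat U^v(s)&=\int_0^s\eta(r)\one_{H^v}(r)\,dr+\int_{v_0}^{v}\theta^w(s)\,\alpha(dw).
\end{align*}
The process $C$ is adapted, continuous and strictly increasing. It will be calendar time, and $\hat U^v$ will be the volume used by the holder of a contract of size $v$. Abbreviate
\[
(a,S,x)=(a_{\nu+1},S_{\nu+1},x_{\nu+1}),\qquad d=x(v_0)-x(v_1).
\]

\begin{lem}\label{lem:clock}
There are $\mathcal G_\zeta$-measurable random variables $R,R'\ge c$ such that, for each $v\in[v_0,v_1]$, almost surely:

(i) $\hat U^v$ and $C-\hat U^v$ are nondecreasing. The measure $d\hat U^v$ is carried by $\{\hat M^v\le\hat A\}$, and $d(C-\hat U^v)$ is carried by $\{\hat M^v\ge\hat A\}$.

(ii) $v-\hat U^v(\zeta)=R+x(v_0)-x(v)$ and $T-C(\zeta)=R+d+R'$.
\end{lem}
\begin{proof}
Monotonicity is clear. We have $\hat M^v\le\hat A$ on $H^v$ and $\hat M^v\ge\hat A$ off $H^v$. By Fubini's theorem, almost surely, $d\theta^w$ is carried by $\{\hat M^w=\hat A\}$ for $\alpha$-almost all $w$. On this set $\hat M^v\le\hat A$ if $w\le v$, and $\hat M^v\ge\hat A$ if $w\ge v$. This proves (i).

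Put
\[
R=v_0-\hat U^{v_0}(\zeta),\qquad R'=T-v_1-\big(C(\zeta)-\hat U^{v_1}(\zeta)\big).
\]
In diffusion phases we have $\eta(s)=ce^{-s}$ both on $H^{v_0}$ and off $H^{v_1}$. Thus $\hat U^{v_0}(\zeta)$ and $C(\zeta)-\hat U^{v_1}(\zeta)$ are at most $c+c\sum n^{-2}<3c$. Hence $R,R'\ge c$.

Up to a Lebesgue null set, $H^v\setminus H^{v_0}$ consists of the times in diffusion phases at which $\hat M^v<\hat A<\hat M^{v_0}$. There $\eta=1$. By \eqref{eq:gap}, the total length of these times in round $n$ is
\[
[x_n(v_0)-x_n(v)]-[x_{n+1}(v_0)-x_{n+1}(v)].
\]
By \eqref{eq:theta}, the second term in $\hat U^v(\zeta)$ equals
\[
\alpha([v_0,v])=v-v_0-[x_1(v_0)-x_1(v)].
\]
Summing over the rounds gives
\[
\hat U^v(\zeta)-\hat U^{v_0}(\zeta)=v-v_0-[x(v_0)-x(v)],
\]
which is the first identity in (ii). The second follows by taking $v=v_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:signed}]
Extend $C$ beyond $\zeta$ with slope one, and let $\gamma$ be its inverse. Each $\gamma(t)$ is a finite stopping time, and $\gamma$ is continuous with $\gamma(0)=0$. The filtration $\F_t=\mathcal G_{\gamma(t)}$, $t\le T$, satisfies the usual conditions, and $\F_0$ is trivial. By optional sampling, every $\mathbb F$-martingale has a version which is a Brownian martingale composed with $\gamma$, and is thus continuous. Also, $M^v=\hat M^v\circ\gamma$ is an $\mathbb F$-martingale with $M^v(0)=f(v)$.

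Up to the $\mathbb F$-stopping time $t_*=C(\zeta)<T$, put $A=\hat A\circ\gamma$. By Lemma \ref{lem:clock}(i), $\hat U^v\circ\gamma$ is nondecreasing and $1$-Lipschitz there. It has a progressive density $u^v\in[0,1]$, and almost everywhere
\begin{equation}\label{eq:slack}
u^v=1\ \text{ on }\{A>M^v\},\qquad u^v=0\ \text{ on }\{A<M^v\}.
\end{equation}

After $t_*$ we have $M^v=a+S\psi(x(v))$. Write $z=t-t_*$, which ranges over $[0,R+d+R']$ by Lemma \ref{lem:clock}(ii). We complete $A$ and $u^v$ according to the sign of $b_\nu$.

If $b_\nu>0$, then $x(v_1)=0$ and $x(v_0)=d$. Put
\[
A(t)=a+S\chi(z/c)(e^{z-R'}-1),\qquad u^v(t)=\one_{\{z\ge R'+x(v)\}}.
\]
For $z\le R'$ we have $A\le a\le M^v$. For $z\ge R'$ we have $A=a+S\psi(z-R')$, since $R'\ge c$.

If $b_\nu<0$, then $x(v_0)=0$ and $x(v_1)=-d$. Put
\[
A(t)=a-S\chi(z/c)(e^{z-R}-1),\qquad u^v(t)=\one_{\{z\le R-x(v)\}}.
\]
For $z\le R$ we have $A\ge a\ge M^v$. For $z\ge R$ we have $A=a+S\psi(R-z)$.

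In both cases $A$ and $u^v$ are adapted, and \eqref{eq:slack} holds on all of $[0,T]$. The volume used after $t_*$ is $R+x(v_0)-x(v)$. Lemma \ref{lem:clock}(ii) therefore gives $\int_0^Tu^v\,dt=v$ almost surely.

For any control $u$ of volume $v'$,
\begin{align*}
E\int_0^TuA\,dt&=E\int_0^Tu\,(A-M^v)\,dt+v'f(v)\\
&\le E\int_0^T(A-M^v)_+\,dt+v'f(v).
\end{align*}
By \eqref{eq:slack}, equality holds for $u=u^v$ and $v'=v$. Hence
\[
V^A(0,v')\le V^A(0,v)+(v'-v)f(v),\qquad v,v'\in[v_0,v_1].
\]
Interchanging $v$ and $v'$ and using the continuity of $f$, we obtain $\partial_vV^A(0,\cdot)=f$ on $(v_0,v_1)$.

It remains to check the smoothness of $A$. In calendar time, $A$ is constant during each diffusion phase. The $n$th transition phase has length $cn^{-2}$, and on it $A$ is an affine function of a translate of $\chi(n^2\,\cdot/c)$. There are finitely many phases, and $A$ is constant near every junction, including $t_*$. So the paths are $C^\infty$. The bounds on $a_n$ and $S_n$, and $R,R'\le T$, give deterministic constants $K_k$ with
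\[
\sup_{t\le T}|A^{(k)}(t)|\le K_k\,\nu^{2k}e^\nu.
\]
The moment bounds now follow from \eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
We may assume that $I$ has positive length. Write $I=[1-Lv_1,1-Lv_0]$ and apply Theorem \ref{thm:signed} to $f(v)=-F'(1-Lv)$. Let $N$ be a continuous version of $E[\sup_s|A(s)|\,|\F_t]$. Then $X=N+A$ is nonnegative and continuous, and $E[\sup_tX(t)^p]<\infty$ by Doob's inequality. By \eqref{eq:JV} and \eqref{eq:mart},
\[
\partial_yJ(0,y)=F'(y)-N(0)
\]
in the interior of $I$. Hence $J(0,\cdot)-F$ is affine on $I$.
\end{proof}

\end{document}
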